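# An Approximation Scheme for Coil Batching with a Fixed Number of Coil Attributes and Furnace Types

Claude

*Autonomous unpublished manuscript*

This paper studies how well the coil batching problem of Tang, Meng, Chen, and Liu can be approximated when the mismatch between two coils is a distance between their physical attributes. Coils of arbitrary heights are packed into furnaces, one coil in each furnace is chosen as its median, and total reward less mismatching cost is maximized. We assume that the numbers of attributes and furnace types are fixed and that no admissible coil–furnace cost exceeds the coil's reward. We give a deterministic polynomial-time approximation scheme that respects every furnace height and the number of furnaces of each type. If a hard limit is also placed on the mismatch between a coil and its median, the scheme exceeds this limit by an arbitrarily small fraction. Unless P = NP, this excess cannot be avoided, neither of the two numbers can be made part of the input, and the scheme cannot be made fully polynomial.

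*Keywords:* batch annealing; batching decisions; multiple knapsack; p-median; dynamic programming; approximation scheme

## 1. Introduction

In batch annealing, steel coils are stacked in a furnace and heated according to the annealing curve of one of them, the median coil. Tang et al. (2016) model the resulting decisions as a problem that combines the multiple knapsack and p-median problems. They solve one special case in polynomial time. That case has one furnace type, a capacity that reduces to a number of coils, a mismatch determined by a single attribute, and rewards that increase with this attribute. For the general problem they argue that no constant worst-case bound is attainable, and they turn to branch-and-price-and-cut and tabu search.

Their description of the plant suggests an intermediate question. It lists five attributes that determine mismatch, and their experiments involve four furnace types. These numbers do not grow when more coils arrive. *If mismatch is a distance between a few attributes and there are only a few furnace types, how closely can the optimum be approached in polynomial time?*

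We show that it can be approached to any fixed accuracy, provided that rewards net of coil–furnace costs are nonnegative. Heights, rewards, coil–furnace costs, and equipment restrictions are otherwise arbitrary. So are the number of furnaces and the number of coils in a batch. A hard limit on coil–median mismatch, if present, is exceeded by an arbitrarily small fraction, and every other constraint holds exactly.

Three features of the model obstruct the usual methods. First, the objective is a difference, so a small relative error in rewards or distances can change the optimum by an unbounded factor. Second, a median is itself a coil: it takes up space and cannot also be loaded elsewhere. Third, a coil may be worth very different amounts in different furnace types, so it links decisions at widely separated distance scales. We handle these difficulties by bounding the reward that a small number of regions can contain and by allowing a coil to be used several times in a relaxed problem.

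Section 2 discusses earlier work, and §3 defines the problem. Section 4 gives two structural properties. Section 5 introduces the relaxed problem, and §6 develops the algorithm. Section 7 gives the hardness results, and §8 concludes. Proofs appear in the appendix.

## 2. Related Literature and Problem Complexity

With one furnace type and no mismatch, the problem is the multiple knapsack problem with identical knapsacks. Kellerer (1999) gives a polynomial-time approximation scheme (PTAS) for this case, and Chekuri and Khanna (2006) extend it to unequal capacities. If the medians are prescribed, what remains is a generalized assignment problem, for which Feige and Vondrák (2006) obtain a ratio slightly above $1-1/e$. None of these algorithms chooses medians.

For the uncapacitated p-median problem in low dimension, approximation schemes go back to Arora et al. (1998). Cohen-Addad et al. (2021) also allow penalties for unserved clients. With uniform capacities and unit demands, Cohen-Addad (2020) gives a PTAS in the plane and a quasi-polynomial scheme in doubling metrics. Cheng et al. (2026) obtain constant ratios in doubling metrics with a small fraction of extra medians. These papers minimize cost and do not pack clients of unequal sizes. Their guarantees do not transfer to reward less cost, and we make no claim about their objective.

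The negative statement of Tang et al. (2016) rests on a result of Lin and Vitter (1992) for minimization with unrestricted costs. It therefore does not cover the instances studied here. We know of no earlier approximation scheme for these instances, even with one attribute and one furnace type.

We use several known tools: shifting (Hochbaum and Maass 1985), an odd number of diagonal shifts of a quadtree (Chan 1998), and linear grouping (Fernandez de la Vega and Lueker 1981). Opening a few extra bins and then discarding the worst is standard for multiple knapsack. Dynamic programs that pass flow through a hierarchy of cells appear in the clustering papers above. The new ingredients are the reward bound of §4, the relaxation of §5, and the proof that a bounded number of flow labels suffices.

## 3. Problem Description and Formulation

### 3.1. Constraints and Requirements

**Parameters:**

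- $N$: set of $n$ coils;
- $m$: number of furnace types;
- $p_j$: number of furnaces of type $j$, with $1\le p_j\le n$;
- $O_j$: set of coils admissible in type $j$;
- $H$: height of a furnace;
- $h_i$: height of coil $i$ with its convector plate, with $0<h_i\le H$;
- $a_{ij}=F_i-C_{1ij}$: reward of coil $i\in O_j$ less its coil–furnace cost;
- $T_i$: vector of the $D$ attributes of coil $i$;
- $d(i,k)=C_{2ik}$: coil–coil mismatching cost;
- $R\in(0,\infty]$: largest permitted mismatch between a coil and its median.

All finite data are rational and are scaled to integers. We make two assumptions.

**(A1)** $a_{ij}\ge0$ for all $i\in O_j$.

**(A2)** The cost $d$ is symmetric, obeys the triangle inequality, and satisfies
$$\|T_i-T_k\|_\infty\le d(i,k)\le D\|T_i-T_k\|_\infty .$$

Any weighted sum of absolute attribute differences satisfies (A2) once the weights are absorbed into the attributes. The mismatch in the special case of Tang et al. (2016) has this form with $D=1$ and $R=\infty$.

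### 3.2. Problem Formulation

A *batch* of type $j$ is a subset of $O_j$ of total height at most $H$, together with a median $k$ that belongs to it. A coil $i$ in this batch has *value* $a_{ij}-d(i,k)$. The *radius* of the batch is the largest $d(i,k)$ among its coils.

The problem is to choose disjoint batches of radius at most $R$, at most $p_j$ of them of type $j$, with maximum total value. This is the set-packing model SP-BDP of Tang et al. (2016), in which furnaces may remain idle. Let $Z^*$ be the optimal value. We assume $Z^*>0$, since otherwise the empty solution is optimal.

Fix $\varepsilon=2^{-G}\le1/4$, where $G$ is an integer. Let $t$ be the smallest integer satisfying the inequality below, and define $E$ accordingly:
$$2^t\ge 32D(15D)^D/\varepsilon,\qquad E=(2^{t+1}D)^D. \tag{1}$$
The notation $O(\cdot)$ hides factors that depend only on $D$ and $m$. *Bounded* means at most a computable function of $D$, $m$, and $\varepsilon$.

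## 4. Two Structural Properties

The following example shows why rewards cannot simply be rounded. There is one attribute, $R=\infty$, and a single furnace can hold every coil. One coil of reward zero lies at $0$. For $s=1,\dots,J$, there are $2^{J-s}$ coils at $2^s$, each with reward $(1+\xi)2^s$. If $\xi=0$, the optimum is below $2^{J+1}$. If $\xi>0$, the median at $0$ earns $\xi J2^J$. For any fixed $\xi>0$, the ratio of these two amounts is unbounded.

Thus the rewards in a batch can be far larger than its value. This can happen only when the batch draws on many scales. For $a_{ij}>0$, define the *scale* of coil $i$ in type $j$ as
$$s=\lfloor\log_2\min\{a_{ij},2R\}\rfloor\ge0 .$$
Call a batch *clean* if its radius is at most $2R$ and every nonmedian coil has positive value. A nonmedian coil of scale $s$ in a clean batch satisfies
$$d(i,k)\le\min\{a_{ij},2R\}<2^{s+1}. \tag{2}$$

**Lemma 1.** *Let $c,\sigma\ge1$, and let $X\subseteq O_j$ have total height at most $cp_jH$. Suppose there are at most $cp_j$ pairs $(s,W)$, where $W$ is an axis-parallel cube of side at most $\sigma2^s$, such that every coil of $X$ has scale $s$ and lies in $W$ for one of these pairs. Then*
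$$\sum_{i\in X}a_{ij}\le 8c(3D\sigma)^DZ^* .$$

Proof. See the appendix.

One consequence is that medians can be withdrawn from their batches at little cost if extra furnaces are available.

**Lemma 2.** *Consider $q\le p_j$ disjoint clean batches of type $j$. After their medians are removed, the other coils can be arranged in polynomial time into at most $Eq$ batches of type $j$. The total value of these coils falls by at most $\varepsilon Z^*$, and the largest radius grows by a factor of at most $1+\varepsilon$.*

Proof. See the appendix.

## 5. A Relaxed Batching Problem

Let $U$ be a power of two with $Z^*\le U<2Z^*$. The algorithm will try all candidates. Define
$$V_j=U/p_j,\qquad \Lambda_j=EV_j/\varepsilon .$$
Coil $i\in O_j$ is *big for $j$* if $a_{ij}>\Lambda_j$. Fewer than $\varepsilon p_j/E$ coils are big for $j$. Otherwise $\lceil\varepsilon p_j/E\rceil$ of them, each in its own furnace, would earn more than $U$.

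### 5.1. Cells and Bands

Translate the attribute vectors into $[0,2^L)^D$, where $L\ge t+\log_2U$ is an integer of polynomial magnitude. Let $\kappa=2D/\varepsilon+1$, which is odd. For a *shift* $x\in\{0,\dots,\kappa-1\}$, add $2^Lx/\kappa$ to every coordinate.

A *cell of level* $\ell$, for $-t\le\ell\le L+1$, is a half-open dyadic cube of side $2^\ell$ that contains a coil. Two cells are either nested or disjoint. Cells of level $-t$ are *bottom cells*, and coils in the same bottom cell have zero mismatch. For a cell $C$, write $\bar d(i,C)=\max_{k\in C}d(i,k)$.

Let $P=G/\varepsilon$. For an *offset* $y\in\{0,G,\dots,P-G\}$ and an integer $z$, *band* $z$ consists of the numbers $w$ with
$$y+zP+G\le\log_2w<y+(z+1)P .$$
We keep only the bands that meet $[1,U]$. Numbers in different bands differ by a factor greater than $1/\varepsilon$. A band is *central* if it meets $[\varepsilon V_j,\Lambda_j/\varepsilon]$ for some $j$. The endpoints of each such interval have ratio $E/\varepsilon^3$, so the number of central bands is bounded.

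Every coil receives a *main token*, which is responsible for all central bands. It also receives one *band token* for each other band.

### 5.2. Plans

Furnace space is described by *labels*. A *pool label* $(j,C)$ stands for free height in furnaces of type $j$ whose medians lie in cell $C$. A *slot label* $(j,C,\hat h)$, with $\hat h\in\{h_1,\dots,h_n\}$, stands for a position of height $\hat h$ in such a furnace.

Write $(j,C)\preceq(j,C')$ if $C\subseteq C'$. A slot label is comparable only with itself. For a nonnegative function $X$ on labels, put $X[\lambda]=\sum_{\mu\preceq\lambda}X(\mu)$.

In a *plan*, each token of coil $i$ is either unused or takes one of the following roles in a type $j$ with $i\in O_j$.

(a) *Median.* The token must be the main token, and $i$ must not be big for $j$. Its credit is $a_{ij}$. It reserves any number of slots, each with a label $(j,C,\hat h)$ such that $i\in C$. The free height $\rho_i=H-h_i-\sum\hat h$ must be nonnegative. The token supplies one unit of the label of each reserved slot and $\rho_i$ units of $(j,Q)$, where $Q$ is the bottom cell of $i$.

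(b) *Solo placement.* The coil must be big for $j$. Its credit is $a_{ij}$.

(c) *Slot placement.* The coil must not be big for $j$. The token demands one unit of a label $(j,C,\hat h)$ with $\hat h\ge h_i$. Its credit is $a_{ij}-\bar d(i,C)$.

(d) *Pool placement.* The coil must not be big for $j$. The token demands $h_i$ units of a label $(j,C)$. Its credit is $a_{ij}-\bar d(i,C)$, which must be at most $\varepsilon V_j$.

The credit of every placement must be positive and lie in a band for which the token is responsible. In (c) and (d) we require $\bar d(i,C)\le(1+2\varepsilon)R$. A plan has at most $(1+\varepsilon)p_j$ medians of type $j$. It is *balanced* if its total demand and supply satisfy
$$\text{demand}[\lambda]\le(1+\varepsilon/n)\,\text{supply}[\lambda]\quad\text{for every label }\lambda. \tag{3}$$

A plan may use one coil many times, even as a median and a placement at once. The next lemma shows that this gains almost nothing.

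**Lemma 3.** *A balanced plan with total credit $\Phi$ can be converted in polynomial time into disjoint batches, at most $p_j$ of type $j$, with radius at most $(1+4\varepsilon)R$ and total value at least $\min\{\Phi,U\}-O(\varepsilon)U$.*

Proof. See the appendix.

## 6. Dynamic Programming Algorithm

Arrange the cells in a tree by inclusion, and attach the tokens as leaves. The main token of coil $i$ is attached to the bottom cell of $i$. Its token for band $z$ is attached to the cell containing $i$ at level
$$\ell_z=\min\bigl\{\max\{0,\,y+zP+G\},\ \lfloor\log_2(2R)\rfloor\bigr\}.$$
Replace each cell by a small tree above its children so that every node has at most two children. An edge *belongs to* cell $Q$ if its upper end is one of the nodes replacing $Q$. The resulting tree has polynomial size. Let $\Delta$ be its depth, and put $\gamma=\varepsilon/(n(4\Delta+2))$.

Call an integer in $[0,2nH]$ *round* if it equals $b2^e$ for nonnegative integers $e$ and $b\le2/\gamma$. There are polynomially many round numbers. Every integer in $[0,nH]$ can be raised to one by a factor of at most $1+\gamma$. A *$K$-load* is a function from labels to round numbers with at most $K$ nonzero values.

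A *$K$-certificate* for a plan gives each node $v$ two $K$-loads, $\mathrm{up}_v$ and $\mathrm{dn}_v$. They represent the space passed up and down the edge above $v$, and both vanish at the root. At a token, label by label, $\mathrm{up}_v$ is at most $1+\gamma$ times its supply and $\mathrm{dn}_v$ is at least its demand. At every other node $v$, for every label $\lambda$,
$$\mathrm{up}_v[\lambda]\le(1+\gamma)\sum_c\mathrm{up}_c[\lambda], \tag{4}$$
$$\mathrm{up}_v[\lambda]+\sum_c\mathrm{dn}_c[\lambda]\le(1+\gamma)\Bigl(\mathrm{dn}_v[\lambda]+\sum_c\mathrm{up}_c[\lambda]\Bigr), \tag{5}$$
where $c$ ranges over the children of $v$.

**Lemma 4.** *Every plan that has a $K$-certificate is balanced.*

Proof. See the appendix.

**Theorem 1.** *Under (A1) and (A2), there is a bounded $K$ such that, for some shift and offset, some plan with total credit at least $(1-O(\varepsilon))Z^*$ has a $K$-certificate.*

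Proof. See the appendix.

By Theorem 1, it suffices to search over plans that have $K$-certificates. Define $f(v,\mathrm{up},\mathrm{dn},\mathbf q)$ as the largest credit of the tokens in the subtree of $v$, subject to three conditions: (i) the certificate conditions hold in this subtree; (ii) the loads at $v$ are $\mathrm{up}$ and $\mathrm{dn}$; and (iii) the subtree contains $q_j$ medians of each type $j$.

**DP Algorithm**

*Initial condition:* For a token, $f$ is the largest credit of a role consistent with the two loads and $\mathbf q$. An unused token has credit zero, and $f=-\infty$ if nothing is consistent. A median role is tested by reserving the fewest slots that the upward load permits and then checking the free height.

*Recursive relations:* For every other node,
$$f(v,\mathrm{up}_v,\mathrm{dn}_v,\mathbf q)=\max\sum_c f(c,\mathrm{up}_c,\mathrm{dn}_c,\mathbf q_c).$$
The maximum is over child states that satisfy (4), (5), and $\sum_c\mathbf q_c=\mathbf q$.

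The best plan is obtained by maximizing $f(\text{root},0,0,\mathbf q)$ subject to $q_j\le(1+\varepsilon)p_j$ for all $j$.

The complete algorithm runs this program for every shift, every offset, and every power of two $U$ between $\max a_{ij}$ and $2n\max a_{ij}$. It applies the procedure of Lemma 3 to each plan and returns the best result.

**Theorem 2.** *Fix $D$, $m$, and $\delta>0$. Under (A1) and (A2), a deterministic polynomial-time algorithm finds disjoint batches, at most $p_j$ of each type $j$, with radius at most $(1+\delta)R$ and total value at least $(1-\delta)Z^*$. In particular, the problem with $R=\infty$ has a PTAS.*

Proof. See the appendix.

## 7. Limits of Approximation

The following theorem explains the form of Theorem 2. Parts (iii) and (iv) are direct consequences of Chekuri and Khanna (2006). Parts (i) and (ii) use routine reductions. Hardness results related to (i) are known for geometric maximum coverage (see Bhore et al. 2026).

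**Theorem 3.** *Assume P ≠ NP. Under (A1) and (A2), there is no PTAS in any of the following cases:*

*(i) $m=1$, $D=6$, and a finite limit $R$ must be met exactly;*

*(ii) $m=1$, $R=\infty$, and $D$ is part of the input;*

*(iii) $D=1$, $R=\infty$, and $m$ is part of the input.*

*Moreover, (iv) there is no fully polynomial scheme when $m=D=1$ and $R=\infty$.*

Proof. See the appendix.

## 8. Conclusions

We have shown that coil batching with nonnegative net rewards has a PTAS when mismatch is a distance on a fixed number of attributes, the number of furnace types is fixed, and mismatch is charged as a cost. With a hard limit on mismatch, six attributes already rule out a PTAS unless P = NP. Any fixed relative tolerance on that limit restores the guarantee.

The degree of our polynomial is very large, so the result classifies the problem and does not replace the algorithms used in plants. We leave open whether the degree can be made independent of $\delta$.

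## Appendix. Proofs

### Proof of Lemma 1

Divide each cube $W$ into at most $\lceil2D\sigma\rceil^D\le(3D\sigma)^D$ cubes of side at most $2^{s-1}/D$. This partitions $X$ into at most $c'p_j$ groups, where $c'=c(3D\sigma)^D$. Within a group,
$$d(i,k)\le2^{s-1}\le\min\{a_{ij}/2,\,R\}.$$

First-fit packs a group of height $h$ into at most $1+2h/H$ batches, so $X$ needs at most $3c'p_j$ batches. With arbitrary medians, every batch has radius at most $R$, and every coil has value at least $a_{ij}/2$. The batches can be divided among $\lceil3c'\rceil\le4c'$ feasible solutions. Hence $\frac12\sum_{i\in X}a_{ij}\le4c'Z^*$. ∎

### Proof of Lemma 2

Consider a batch with median $k$ and at least one other coil. Let $k'$ be the other coil closest to $k$, and let $r=d(k,k')$. If $r=0$, make $k'$ the median, at no loss.

Otherwise, call a nonmedian coil *near* if $d(i,k)\le2^tr$, and *far* if not. The near coils lie in a cube of side $2^{t+1}r$. Divide it into $E$ cubes of side $r/D$, and form one batch from each nonempty piece. Use $k'$ as the median of its piece, and choose the other medians arbitrarily. A near coil now has mismatch at most $r\le d(i,k)$, so it loses nothing.

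Add the far coils to the batch of $k'$. The mismatch of each rises by at most $r\le\varepsilon d(i,k)$. Every new batch is a subset of an old one and therefore fits.

For a far coil of scale $s$, put $u=s-\lfloor\log_2r\rfloor$. By (2), $u\ge t$. The coil loses at most $r<2^{1-u}a_{ij}$. For fixed $u$, each old batch contributes far coils of a single scale $s$, and they lie in a cube of side $4\cdot2^s$. Apply Lemma 1 with $c=1$ and $\sigma=4$. By (1), the total loss is at most
$$\sum_{u\ge t}2^{1-u}\cdot8(12D)^DZ^*\le\varepsilon Z^*. \qquad∎$$

### Proof of Lemma 3

Deleting placements preserves (3). If the placements have total credit above $2U$, delete some until their credit lies in $(U,2U]$. This is possible because each credit is at most $U$. The plan retains credit at least $\min\{\Phi,U\}$.

*Step 1: Repeated placements.* For each coil, keep only its placement of largest credit. The placements of one coil lie in different bands. Those deleted therefore total at most $\varepsilon+\varepsilon^2+\cdots\le2\varepsilon$ times the one kept. The loss is at most $4\varepsilon U$.

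*Step 2: Medians that are also placed.* Suppose a median $k$ of type $j$ still has a placement. That placement is held by a band token, so its credit is below $\varepsilon V_j$ or above $\Lambda_j/\varepsilon$. In the first case, delete the placement. This loses at most $2\varepsilon U$ per type.

In the second case, call $k$ *contested*. Type $j$ has at most $2\varepsilon U/\Lambda_j\le\varepsilon p_j/E$ contested medians. Since $a_{kj}\le\Lambda_j$, the median credit of $k$ is at most $\varepsilon$ times its placement credit. These median credits total at most $2\varepsilon U$. The same inequality shows that the placement of $k$ is in a type other than $j$.

*Step 3: Loading.* Give each solo placement its own furnace.

A slot label is now demanded at most $n$ times. If its integer supply $S$ were smaller than its demand, then $(1+\varepsilon/n)S<S+1$ would contradict (3). Thus every slot placement can be given a slot.

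Process the pool placements in nondecreasing order of the level of their cells. Assign a placement with label $(j,C)$ to any type-$j$ median $k\in C$ whose assigned pool height is still less than $(1+\varepsilon)\rho_k$. Such a median exists. Indeed, all earlier placements assigned to these medians have labels $\preceq(j,C)$, so their total height is strictly less than
$$\text{demand}[(j,C)]\le(1+\varepsilon)\sum_k\rho_k,$$
where the sum is over the type-$j$ medians in $C$.

At each median, delete the last pool coil assigned. The others have total height at most $(1+\varepsilon)\rho_k$. Sort them by nonincreasing credit per unit height, and keep the longest prefix that fits in $\rho_k$. This prefix together with one more coil has at least a fraction $1/(1+\varepsilon)$ of their credit. The loss is therefore at most an $\varepsilon$ fraction of the pool credit plus $2\varepsilon V_j$ per median of type $j$, which is $O(\varepsilon)U$ in total.

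Every loaded coil has value at least its credit. The batches are clean and have radius at most $(1+2\varepsilon)R$. Batches of the same type are disjoint, and only contested medians can occur twice.

*Step 4: Removing the excess.* In each type, apply Lemma 2 to the batches with contested medians. This loses $O(\varepsilon)U$ and makes all batches disjoint. The radius is at most $(1+\varepsilon)(1+2\varepsilon)R\le(1+4\varepsilon)R$.

Delete any coils of negative value. Type $j$ now has at most $(1+3\varepsilon)p_j$ batches, including the solo batches. Keeping the best $p_j$ retains at least a fraction $1/(1+3\varepsilon)$ of the value. ∎

### Proof of Lemma 4

Fix $\lambda$, omit it from the notation, and let $g=1+\gamma$. For an internal node $v$, put $\theta_v=g\sum_c\mathrm{up}_c-\mathrm{up}_v$. By (4), $\theta_v\ge0$. Multiplying by $g^{\mathrm{depth}(v)}$ and summing makes the internal terms cancel, so
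$$\sum_v\theta_v\le g^\Delta\sum_{\text{tokens }v}\mathrm{up}_v\le g^{\Delta+1}\,\text{supply}.$$

By (5), $\sum_c\mathrm{dn}_c\le g\,\mathrm{dn}_v+\theta_v$. Multiplying by $g^{-\mathrm{depth}(v)-1}$ and summing gives
$$\text{demand}\le\sum_{\text{tokens }v}\mathrm{dn}_v\le g^\Delta\sum_v\theta_v .$$
Finally, $g^{2\Delta+1}\le e^{\varepsilon/(2n)}\le1+\varepsilon/n$. ∎

### Proof of Theorem 1

Start from an optimal solution whose batches are clean. Steps 1–6 turn it into a plan. Each of these steps loses either at most $m\varepsilon Z^*$ or at most an $\varepsilon$ fraction of the current total. Steps 7 and 8 construct the certificate.

*Step 1: Big coils.* Turn every coil that is big for the type in which it is loaded into a solo placement. First remove those that are not medians. Then apply Lemma 2 to the batches with big medians, and delete nonmedian coils of nonpositive value.

At most $(1+\varepsilon)p_j$ batches of type $j$ remain. They are clean and have radius at most $(1+\varepsilon)R$. Their medians are fixed from now on. In Steps 2–5, "coil" means a nonmedian coil of one of these batches.

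*Step 2: The shift.* Delete a coil of scale $s$ unless it shares a cell of level $s+t$ with its median.

Because $\kappa$ is odd and $s+t\le L$, the shifts run through all multiples of $2^{s+t}/\kappa$ modulo $2^{s+t}$. By (1) and (2), a coil and its median differ by less than $2^{s+t}/\kappa$ in each coordinate. They are therefore separated by at most $D$ of the $\kappa$ shifts. Choose a shift that loses at most a fraction $D/\kappa\le\varepsilon$. For a surviving coil, call the shared cell of level $s+t$ its *region*.

*Step 3: Ports.* Fix a type $j$. If a cell $Q$ contains medians of type $j$, let $\mathrm{core}(Q)$ be the smallest cell containing all of them. A core is either a bottom cell or a *branching cell*, meaning that at least two of its child cells contain such medians. There are at most $2p_j$ branching cells.

For a coil $i$ of scale $s$ with median $k$, let its *port* $C$ be the core of the cell of level $s-t$ containing $k$. Replace its value by the credit $a_{ij}-\bar d(i,C)$. Note that
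$$\bar d(i,C)\le(1+\varepsilon)R+D2^{s-t}\le(1+2\varepsilon)R .$$

Nothing is lost if $C$ is a bottom cell. Otherwise, $C$ is a branching cell of level $s-u$ for some $u\ge t$, and the loss is at most $D2^{-u}a_{ij}$. For fixed $u$, the branching cell determines $s$. By (2), the coil lies in the concentric cube of side $5\cdot2^s$. Lemma 1 with $c=2$ and $\sigma=5$ bounds the loss in type $j$ by
$$\sum_{u\ge t}D2^{-u}\cdot16(15D)^DZ^*\le\varepsilon Z^* .$$
Delete coils whose credit is not positive.

*Step 4: Marginal coils.* Put $\eta=\varepsilon/(32t(3D2^t)^D)$. Call a coil *marginal* if its credit is at most $\eta a_{ij}$. Delete a marginal coil of scale $s$ and region $A$ if $\mathrm{core}(A)$ has level greater than $s-t$.

Such a core is a branching cell. Each branching cell allows at most $2t$ values of $s$, and together with $s$ it determines $A$. Lemma 1 with $c=4t$ and $\sigma=2^t$ shows that the deleted credit is at most $\varepsilon Z^*$ per type.

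Every surviving marginal coil has two properties.

- Its port is $\mathrm{core}(A)$. This is because all type-$j$ medians in $A$ lie in one cell of level $s-t$.
- It lies outside its port $C$. This is because $\bar d(i,C)\ge a_{ij}/2\ge2^{s-1}>D2^{s-t}$.

*Claim.* For any cell $Q$, all surviving marginal coils of type $j$ that lie in $Q$ and whose regions contain $Q$ have the same port.

To prove this, take two such coils $i$ and $i'$, with regions $A\subseteq A'$. The cell $\mathrm{core}(A')$ contains the median of $i$, so it is nested with $A$. It cannot contain $A$, since it would then contain $i'$. Hence it lies inside $A$. Thus $A$ and $A'$ contain the same medians of type $j$ and have the same core.

*Step 5: Heights.* Coils with credit at most $\varepsilon V_j$ become pool placements at their ports. Divide the other coils into classes according to their type, their scale $s$, and the cell of level $s-t$ containing their median. All coils in a class have the same port and region.

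Let $\beta=\varepsilon^3/E$. Consider a class with heights $h_{(1)}\ge\dots\ge h_{(\nu)}$, and put $g=\lfloor\beta\nu\rfloor$. If $g=0$, each coil keeps its position as a slot of its own height. Otherwise, delete the first $g$ coils. For each $e>g$, move coil $(e)$ to the former position of coil $(e-g)$, in a slot of height
$$\hat h=h_{(g\lfloor(e-1)/g\rfloor)},\qquad\text{so that}\qquad h_{(e)}\le\hat h\le h_{(e-g)} .$$

No batch becomes taller, the credits of the moved coils are unchanged, and the class uses at most $2/\beta$ slot heights. The loss is at most $\beta\nu\Lambda_j=\varepsilon\cdot\nu\varepsilon V_j$, which is at most an $\varepsilon$ fraction of the credit of the class.

*Step 6: The offset.* The gaps between bands are disjoint for the $1/\varepsilon$ offsets. Choose an offset whose gaps contain at most an $\varepsilon$ fraction of the placement credit, and delete those placements. Give each remaining placement to the token responsible for its credit. Each median reserves the slots now occupied in its batch. We have a plan in which the pool coils of every batch fit in its free height.

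*Step 7: Routes.* For every slot or pool placement, send its demand along the tree path from the main token of its current median to the token holding the placement.

The route carries the label of the placement, with one exception. When a pool route of scale $s$ goes up an edge belonging to a cell $Q$ of level less than $s-t$, it carries $(j,\mathrm{core}(Q))$. A pool route therefore starts with the label supplied by its median. Along every route, labels are nondecreasing in $\preceq$.

Define the loads by summing the routes on each edge, by direction and label. The token conditions then hold without the factor $1+\gamma$. So do (4) and (5), because labels never decrease and every route ascends before it descends. Raising all amounts to round numbers gives the stated conditions. It remains to bound the number of labels on an edge.

*Step 8: Counting labels.* Consider an edge belonging to a cell $Q$ of level $\ell$, and fix a type $j$.

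If a band token $z$ holds a placement of scale $s$, then $\ell_z\le s$. Hence both ends of every route lie in the subtree of its region $A$. A route using our edge therefore has $Q\subseteq A$ and $s\ge\ell-t$.

For a given $s$, the cell $Q$ determines $A$, which contains at most $2^{2tD}$ cells of level $s-t$. Thus each scale contributes at most $2^{2tD}(1+2/\beta)$ placement labels. There are five cases.

1. *Slot routes.* Here $\varepsilon V_j<a_{ij}\le\Lambda_j$, so boundedly many scales occur.
2. *Ascending pool routes.* Either $\ell-t\le s\le\ell+t$, or the route carries the single label $(j,\mathrm{core}(Q))$.
3. *Descending pool routes of marginal coils.* These coils lie in $Q$, so by the claim they contribute one label.
4. *Other descending pool routes that end at a main token.* The credit $w$ lies in a central band, and $w\le a_{ij}<w/\eta$. Boundedly many scales occur.
5. *Other descending pool routes that end at a band token $z$.* Here $\ell_z\le\ell$. Either $\ell_z=\lfloor\log_2(2R)\rfloor\ge s$, or $a_{ij}<2^{\ell_z+P}/\eta$. In both cases, $\ell-t\le s\le\ell+P+\log_2(1/\eta)$.

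Summing over the five cases and the $m$ types gives a bounded $K$. ∎

### Proof of Theorem 2

The numbers of nodes, labels, and round numbers are polynomial in the input length. Since $K$ and $m$ are fixed, the dynamic program has polynomially many states and transitions. Each transition can be checked in polynomial time.

For every candidate $U$, the procedure of Lemma 3 returns disjoint batches, at most $p_j$ of type $j$, with radius at most $(1+4\varepsilon)R$. Only its value guarantee requires the correct $U$. Since $\max a_{ij}\le Z^*\le n\max a_{ij}$, the correct $U$ is among the candidates.

For that $U$ and a suitable shift and offset, Theorem 1 shows that the program finds a plan with credit at least $(1-O(\varepsilon))Z^*$. By Lemma 4, this plan is balanced. Lemma 3 converts it into batches of value at least $(1-O(\varepsilon))Z^*$. Choosing $\varepsilon$ small enough in terms of $\delta$, $D$, and $m$ completes the proof. ∎

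### Proof of Theorem 3

We use the following result of Petrank (1994). For some constant $\alpha>0$, it is NP-hard to distinguish instances of three-dimensional matching that have a perfect matching from those in which every matching has at most $(1-\alpha)\nu$ triples. Here each of the three classes has $\nu$ elements. In (i) and (ii), we create $\nu$ furnaces and one coil for each element and each triple.

(i) Number the elements of each class $1,\dots,\nu$. Let $R=\nu$, and let $d$ be the maximum-norm distance. Place the triple $(e_1,e_2,e_3)$ at $(e_1,-e_1,e_2,-e_2,e_3,-e_3)$. Element $e$ of class $c$ has $(R+e,R-e)$ in the $c$th pair of coordinates and zeros elsewhere. An element is within distance $R$ of a triple exactly when it belongs to that triple. Elements of different classes are more than $R$ apart.

Give the three classes heights $2$, $2$, and $3$, give the triples height $10$, and set $H=17$. A batch contains at most one triple. If its median is an element, all its elements belong to one class, so its height cannot be $17$. Thus a feasible batch has height $17$ exactly when it consists of a triple and its three elements.

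Let the rewards be $\Theta h_i$, where $\Theta=\lceil6R/\alpha\rceil$. A perfect matching yields value $\nu(17\Theta-3R)\ge(17-\alpha/2)\Theta\nu$. In the other case, the optimum is at most $(17-\alpha)\Theta\nu$.

(ii) Let $d=1$ between a triple and each of its elements, and let $d=2$ between all other distinct coils. The vectors $T_i=(d(i,k))_{k\in N}$ realize this metric in the maximum norm. All rewards are $2$. Triples have height $4$, elements have height $1$, and $H=7$.

A batch has value $5$ if its median is a triple accompanied by its three elements. Every other batch has value at most $4$. The optimum is therefore $5\nu$ in one case and at most $(5-\alpha)\nu$ in the other.

(iii) and (iv) Give all coils the same attribute. The problem becomes generalized assignment with equal capacities and item sizes that do not depend on the bin. Chekuri and Khanna (2006) show that this problem is APX-hard. They also show that its special case of two identical knapsacks has no fully polynomial scheme unless P = NP. ∎
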